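# An infinite-horizon selection principle: global optima at subpolynomial cost for almost every regular control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the adjoint variable can leave exponentially many candidates for the solution of a nonconcave infinite-horizon problem. We show that for almost every profit function a comparison of payoffs leaves only subexponentially many, and that the optimum can be found by forward simulation of the Hamiltonian system. For every $\delta>0$ and every initial state, a globally $\varepsilon$-optimal control is computed and certified in $O(\varepsilon^{-\delta})$ operations on real numbers. The problems considered are *regular*. This means that they are smooth, autonomous and control-affine, with a compact invariant state space, controllable linearizations, a profit that is strongly concave in the control, and optimal controls that stay away from the boundary of the control set. Concavity in the state is not required, and the discount rate may be any positive number. "Almost every" refers to a prevalent set of smooth, time-independent functions of the state that are added to the profit.

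*JEL classification:* C61; C63

*Keywords:* Infinite-horizon optimal control; Forward simulation; Global optimization; Prevalence

## 1. Introduction

The maximum principle of Pontryagin et al. (1962) turns an infinite-horizon control problem into a Hamiltonian system whose initial adjoint value is unknown. Since the counterexamples of Halkin (1974), much work has gone into conditions at infinity that restrict this value; see Aseev and Veliov (2019) and Khlopin (2019). Weber (2006) gives bounds on the current-value adjoint variable for problems with a compact invariant state space. He proposes to locate the optimum by simulating the Hamiltonian system from a grid of initial values within these bounds. Without concavity this proposal meets two obstacles. The system is unstable, so a uniform grid must become exponentially fine as the horizon grows. Moreover, exponentially many distinguishable extremals may respect the bounds forever, and this can persist under perturbation of the data (Section 5).

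The general global methods known to us have cost bounds that are fixed powers of the inverse accuracy $1/\varepsilon$. For grid methods the exponent is proportional to the dimension $n$. Akian et al. (2023) obtain $O(C^n/\varepsilon)$ on a finite horizon, assuming that the forward and backward value functions are strongly concave. For finite action sets, Hren and Munos (2008) bound the cost of tree search in terms of the growth rate of the number of near-optimal action sequences, which enters as a parameter of the problem.

Here we show that the corresponding growth rate is zero for almost every problem satisfying hypotheses H1–H4 below. At most $\exp(C\sqrt T\log T)$ trajectories that can be told apart on $[0,T]$ come within $e^{-\rho T}$ of the optimum, where $\rho$ is the discount rate. As a consequence, an adaptive form of forward simulation solves these problems globally at a cost below any prescribed power of $1/\varepsilon$, in any dimension. One exceptional set of profit functions serves for all initial states and all discount rates. The perturbed problems remain autonomous and smooth. This is the main difficulty, since a perturbation meant to break a tie at a late date may also act, with exponentially greater weight, at earlier dates.

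The proof draws on three earlier ideas. Breaking ties by random weights goes back to Mulmuley et al. (1987); it was developed by Beier and Vöcking (2006), extended to multiple near-ties by Röglin and Teng (2009), and applied to discounted games on finite graphs by Loff and Skomra (2024). The observation that near-optimal trajectories cannot cross at a definite angle is a quantitative form of the crossing lemma of Mather (1991). The adaptive grid is built with the reparametrization method of Yomdin (1987) and Gromov (1987). Related qualitative results for undiscounted problems are the generic uniqueness and finiteness theorems of Mañé (1996) and Bernard and Contreras (2008), and the zero-entropy theorem of Contreras (2024).

## 2. Statement of the problem

We consider the system

$$\dot x=F(x)u+g(x),\qquad x(0)=x_0\in X,\qquad u\in U, \tag{1}$$

where $X\subset\mathbb R^n$, and $U\subset\mathbb R^m$ is compact and convex with nonempty interior. The current profit is $h(x,u)=h_0(x,u)+\phi(x)$. The functions $F,g,h_0,\phi$ are defined everywhere and are of class $C^\infty$. Given $\rho>0$, the problem is

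$$(P):\qquad \text{maximize}\quad V(x,u)=\int_0^\infty e^{-\rho t}h(x,u)\,dt$$

over all *admissible pairs*, that is, measurable controls together with their trajectories in (1). We write $V_T$ for the same integral over $[0,T]$ and $V^*(x_0)$ for the optimal value. The *regret* of a pair is $V^*(x_0)-V(x,u)$. The maximum norm is denoted by $|\cdot|$ and transposition by a prime. Our hypotheses are as follows.

**H1.** The set $X$ is nonempty, compact, and invariant under (1).

**H2.** Along every admissible pair the linearized system is controllable on $[0,1]$. That is, $\int_0^1K(t)K(t)'dt$ is nonsingular, where $K(t)=Y(t)F(x(t))$ and $Y(t)$ is the transition matrix of the linearized system from time $t$ to time $1$.

**H3.** The matrix $\partial^2h/\partial u^2$ is negative definite on $X\times U$.

**H4.** There is a compact set $U_0\subset\operatorname{int}U$ such that every optimal control, from any initial state in $X$, lies in $U_0$ almost everywhere.

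H1 is the invariance hypothesis of Weber (2006). H2 is automatic when $F$ is invertible, as he assumes, but it also allows fewer controls than states. Under H1 and H3 optimal pairs exist (Balder, 1983). H4 says that the limits on the controls are generous enough not to bind. This is the case in Weber's advertising example, but it is a restriction relative to his general setting. It is an open condition on $(\phi,\rho)$, as Remark 1 shows. We assume no monotonicity, and we derive the adjoint bound that we need directly.

Let $\mathcal H(x,u,\psi)=h(x,u)+\langle\psi,F(x)u+g(x)\rangle$. For $x$ near $X$, H3 gives a unique maximizer $\hat u(x,\psi)$ of $\mathcal H$ over $U$. It is locally Lipschitz, it is smooth wherever it lies in $\operatorname{int}U$, and it does not depend on $\phi$. An *extremal* is a solution of the Hamiltonian system

$$\dot x=F(x)\hat u+g(x),\qquad \dot\psi=\rho\psi-\frac{\partial\mathcal H}{\partial x}(x,\hat u,\psi). \tag{2}$$

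A simulation up to time $T$ determines a payoff only up to a term of order $e^{-\rho T}$. We therefore call an admissible pair a *$T$-candidate* if its regret is less than $e^{-\rho T}$. Let $N(x_0,T,\theta)$ be the largest number of $T$-candidates from $x_0$ whose trajectories are pairwise more than $\theta$ apart in the uniform norm on $[0,T]$.

To give a meaning to "almost every $\phi$", fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-2/3,2/3]^n$ and vanishes outside $[-1,1]^n$. For $\phi_0\in C^\infty(\mathbb R^n)$ and $\sigma>0$ consider

$$\phi(x)=\phi_0(x)+\sigma\sum_{j\ge1}\frac1{j!}\sum_{\nu\in\mathbb Z^n}\xi_{j,\nu}\,\chi(2^jx-\nu), \tag{3}$$

where the $\xi_{j,\nu}$ are independent and uniform on $[-1,1]$. Each derivative of the series has a deterministic bound, and its law has compact support in $C^\infty(\mathbb R^n)$. A Borel set that contains (3) with probability one for every $\phi_0$ is *prevalent* in the sense of Hunt et al. (1992). In particular it is dense.

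Finally, an *operation* is one of the following:

- an arithmetic operation or a comparison of real numbers;
- the extraction of the real roots of a polynomial of bounded degree in one variable;
- the evaluation at a point of $F,g,h,\hat u$ or a fixed cutoff function, or of one of their derivatives of bounded order.

A fixed semialgebraic function can be evaluated in a bounded number of operations. The cost of integrating differential equations will be included in the count.

## 3. Auxiliary constructions

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the initial state or the horizon.

We first show that all candidates stay close to a few curves. For an integer $T\ge2$ put

$$j=\lceil\sqrt T\,\rceil,\qquad r=2^{-j},\qquad T_1=T-\rho^{-1}\sqrt T\log T. \tag{4}$$

A *spread family of order $T$* consists of $T$-candidates with a common initial state and trajectories $\gamma_0,\dots,\gamma_T$, together with times $t_1,\dots,t_T\in[0,T_1]$, such that

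$$|\gamma_i(t_i)-\gamma_l(t)|>2r\qquad\text{for all } l<i \text{ and } t\in[0,T]. \tag{5}$$

**Proposition 1.** *Assume H1. There is a Borel set $\mathcal G\subset C^\infty(\mathbb R^n)$ that contains (3) almost surely for every $\phi_0$ and $\sigma$, and has the following property. For every $\phi\in\mathcal G$ and every $\rho>0$, spread families exist for only finitely many orders $T$.*

**Proof.** Let $I\subset(0,\infty)$ be a compact interval. Let $\mathcal B(I,T)$ be the set of $\phi$ for which a spread family of order $T$ exists for some $\rho\in I$. This set is open, because the regret of a given pair is continuous in $\phi$. We will show that under (3)

$$\Pr\big(\mathcal B(I,T)\big)\le\exp(CT-T^{3/2}) \tag{6}$$

for large $T$. By the Borel–Cantelli lemma we may then take for $\mathcal G$ the complement of $\bigcup_{q\ge2}\limsup_T\mathcal B([1/q,q],T)$.

Choose a deterministic net in $X\times I$ with at most $e^{CT}$ points and exponentially small mesh. By Gronwall's inequality the mesh can be chosen so that, for any control, moving $(x_0,\rho)$ to a nearest net point has the following effects on $[0,T]$. The trajectory changes by at most $r/20$, the discount factors change by a factor of at most $2$, and $V_T$ changes by at most $e^{-\rho T}$.

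Suppose that a spread family exists. For $i\ge1$ let $\nu_i$ be a lattice point nearest to $2^j\gamma_i(t_i)$, and write $\chi_i(x)=\chi(2^jx-\nu_i)$ and $\xi_i=\xi_{j,\nu_i}$. Move the family to the net point, keeping its controls, and let $\rho$ now denote the discount rate of that point. Since $|V-V_T|\le Ce^{-\rho T}$, each of the moved pairs comes within $Ce^{-\rho T}$ of maximizing $V_T$.

By (5), $\chi_i$ vanishes on $[0,T]$ along the $l$th moved pair whenever $l<i$. Velocities are bounded, so $\chi_i=1$ along the $i$th moved pair during $[t_i,t_i+cr]$. That pair therefore satisfies

$$\int_0^Te^{-\rho t}\chi_i(x(t))\,dt\ \ge\ \mu:=c\,r\,e^{-\rho T}e^{\sqrt T\log T}. \tag{7}$$

In particular the $\nu_i$ are distinct.

Now fix a net point and distinct $\nu_1,\dots,\nu_T$. For $0\le i\le T$, let $\mathcal C_i$ be the set of admissible pairs from the given initial state along which $\chi_{i+1},\dots,\chi_T$ vanish on $[0,T]$ and which, if $i\ge1$, satisfy (7). These sets do not depend on $\phi$. Put $v_i=\sup_{\mathcal C_i}V_T$. A spread family can lead to these data only if all $\mathcal C_i$ are nonempty and

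$$|v_i-v_0|\le Ce^{-\rho T},\qquad i=1,\dots,T. \tag{8}$$

Condition on all coefficients in (3) other than $\xi_1,\dots,\xi_T$. Then $v_0$ is constant, and $v_i$ depends only on $\xi_1,\dots,\xi_i$. Increasing $\xi_i$ by $s$ increases $v_i$ by at least $s\sigma\mu/j!$. Given $\xi_1,\dots,\xi_{i-1}$, the $i$th inequality in (8) thus has probability at most $Cj!\,e^{-\rho T}/\mu$. We multiply these conditional probabilities, and sum over the net and over the at most $Cr^{-n}$ possible values of each $\nu_i$. This gives

$$\Pr\big(\mathcal B(I,T)\big)\le e^{CT}\left(C\,j!\,r^{-n-1}e^{-\sqrt T\log T}\right)^T.$$

Since $\log j!=(\tfrac12+o(1))\sqrt T\log T$, the expression in parentheses is at most $e^{-\sqrt T}$ for large $T$. This proves (6). $\square$

A trajectory confined near a few curves could still switch between them very often. The next result excludes this. Under H4, fix $d>0$ such that

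$$U_1=\{u:\operatorname{dist}(u,U_0)\le3d\}\subset\operatorname{int}U.$$

**Proposition 2.** *Assume H1 through H4. There are positive constants $\bar\psi,C,L,\eta_0$ such that the following statements hold for $0<\eta\le\eta_0$.*

*(i) Every optimal pair is generated by an extremal with $|\psi|\le\bar\psi$ and $\hat u\in U_0$ on $\mathbb R_+$. The function $V^*$ is Lipschitz. Along any admissible pair the loss rate*

$$\Delta(t)=\rho V^*(x(t))-h(x(t),u(t))-\frac{d}{dt}V^*(x(t))$$

*is nonnegative almost everywhere, and the regret equals $\int_0^\infty e^{-\rho t}\Delta\,dt$.*

*(ii) If two admissible pairs with trajectories $x$ and $\gamma$ each satisfy $\int_0^\infty\Delta\,dt\le\eta$, then for $t\ge1$ and $s,\tau\ge0$,*

$$|x(t+\tau)-\gamma(s+\tau)|\le Ce^{L\tau}\big(|x(t)-\gamma(s)|+\sqrt\eta\,\big). \tag{9}$$

*(iii) Let $(x,\psi)$ and $(\tilde x,\tilde\psi)$ be extremals on $[t-1,t]$ with states in $X$ and controls in $U_1$. If each satisfies $\int_{t-1}^t\Delta\le\eta$, then*

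$$|\psi(t)-\tilde\psi(t)|\le C\big(|x(t)-\tilde x(t)|+\sqrt\eta\,\big). \tag{10}$$

**Proof.** *Moving the endpoints.* The admissible pairs on $[0,1]$ form a compact set for uniform convergence of states and weak-$*$ convergence of controls. Because (1) is affine in $u$, the matrix in H2 is continuous on this set, and hence uniformly positive definite. The same is true of $\int_EKK'dt$ whenever $[0,1]\setminus E$ has measure at most some $c>0$.

Suppose that $E=\{t:u(t)\in U_1\}$ has this property. For small $\zeta\in\mathbb R^n$ the control $u+\mathbf 1_EK'\zeta$ takes values in $U$. The derivative of its endpoint with respect to $\zeta$ at zero is $\int_EKK'dt$. By the implicit function theorem, for $|a|,|b|\le c$ one of these controls steers $x(0)+a$ to $x(1)+b$. Its payoff $J(a,b)$ over $[0,1]$ satisfies $\|J\|_{C^2}\le C$, and $J(0,0)$ is the payoff of $(x,u)$. Taking $a=0$ shows, by H1, that $x(1)+b\in X$.

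If the pair is generated by an extremal with control in $U_1$, then $\partial\mathcal H/\partial u=0$. The first variation of $e^{-\rho t}h$ is then $-\frac d{dt}\big(e^{-\rho t}\langle\psi,\delta x\rangle\big)$, so that

$$\nabla J(0,0)=\big(\psi(0),\,-e^{-\rho}\psi(1)\big). \tag{11}$$

*Part (i).* An optimal pair is optimal between its endpoints on each interval $[0,T]$, $T\ge1$. The finite-horizon maximum principle gives a nonzero multiplier $(\psi^0,\psi)$, and by H4 we have $\psi^0\,\partial h/\partial u+F'\psi=0$ almost everywhere. H2 excludes $\psi^0=0$, so we take $\psi^0=1$. Applied to the difference of two such multipliers, H2 also shows that $\psi$ is unique. We thus obtain one extremal on $\mathbb R_+$, with $\hat u\in U_0$ at all times by continuity. Applying (11) on each interval $[t,t+1]$ gives $|\psi(t)|\le\bar\psi$.

For each $y\in X$ choose an optimal pair starting at $y$. Let $p(y)$ be its initial adjoint value and put $w(y)=\hat u(y,p(y))\in U_0$. Steering a nearby state $\tilde y\in X$ onto this pair at time $1$ gives

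$$V^*(\tilde y)\ge V^*(y)+\langle p(y),\tilde y-y\rangle-C|\tilde y-y|^2. \tag{12}$$

After enlarging $C$, this holds for all $y,\tilde y\in X$. Hence $V^*$ is Lipschitz.

Applying the constant control $w(y)$ for a short time and using (12), we find $\rho V^*(y)\ge\mathcal H(y,w(y),p(y))$. Along any admissible pair, (12) also gives $\frac d{dt}V^*(x(t))=\langle p(x(t)),\dot x(t)\rangle$ at every $t>0$ where both derivatives exist. By H3,

$$\Delta(t)\ge\mathcal H(x,w(x),p(x))-\mathcal H(x,u,p(x))\ge c\,|u(t)-w(x(t))|^2 \tag{13}$$

almost everywhere. The formula for the regret follows by integrating the derivative of $e^{-\rho t}V^*(x(t))$.

*Parts (ii) and (iii).* Suppose that $\int_{t-1}^t\Delta\le\eta$, and write $x=x(t)$. By (13), the control lies in $U_1$ on $[t-1,t]$ outside a set of measure $C\eta$. If $\eta_0$ is small we can therefore move the endpoint of this arc. We have

$$J(0,b)+e^{-\rho}V^*(x+b)\le V^*(x(t-1))\le J(0,0)+e^{-\rho}V^*(x)+\eta.$$

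With $q=-e^\rho\,\partial_bJ(0,0)$ it follows that

$$V^*(x+b)\le V^*(x)+\langle q,b\rangle+C|b|^2+C\eta\qquad(|b|\le c). \tag{14}$$

Comparing (12) and (14) for $|b|=\sqrt\eta$ gives $|p(x)-q|\le C\sqrt\eta$.

Next let $y\in X$ be such that $\lambda=|y-x|+\sqrt\eta$ is small. By (12) and the last estimate,

$$V^*(y)\ge V^*(x)+\langle q,y-x\rangle-C\lambda^2.$$

For $|e|=\lambda$, bound $V^*(y+e)$ from below by (12) at $y$ and from above by (14). The result is $\langle p(y)-q,e\rangle\le C\lambda^2$. Therefore

$$|p(y)-q|\le C\big(|y-x(t)|+\sqrt\eta\,\big). \tag{15}$$

Since $p$ and $q$ are bounded, (15) holds for all $y\in X$.

For an extremal with control in $U_1$ we have $q=\psi(t)$ by (11). Applying (15) to both extremals with $y=\tilde x(t)$ proves (iii).

For (ii), note that (15) implies $|w(y)-w(x(t))|\le C(|y-x(t)|+\sqrt\eta)$ for all $t\ge1$. Together with (13), this shows that the left-hand side $z(\tau)$ of (9) satisfies

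$$\dot z\le C\Big(z+\sqrt\eta+\sqrt{\Delta_x(t+\tau)}+\sqrt{\Delta_\gamma(s+\tau)}\Big),$$

where $\Delta_x$ and $\Delta_\gamma$ are the two loss rates. The inequalities of Cauchy–Schwarz and Gronwall now give (9). $\square$

**Remark 1.** H4 persists under small changes of $\rho$ and $C^1$-small changes of $\phi$. Optimal pairs of nearby problems have small regret in the original problem. By (13), $\operatorname{dist}(u,U_0)$ is then small in $L_2[0,1]$. Their multipliers on $[0,1]$ satisfy $\psi^0\,\partial h/\partial u+F'\psi=0$ on the set $E$ above, so the positivity of $\int_EKK'dt$ gives $|\psi|\le C\psi^0$. We may thus take $\psi^0=1$, and the controls $u=\hat u(x,\psi)$ are uniformly Lipschitz in time. Hence they lie in $U_1$ throughout $[0,1]$. Tails of optimal pairs are optimal, so H4 holds with $U_1$ in place of $U_0$.

We now prepare the simulation. Put

$$D(x,\psi)=\max\{|\psi|-\bar\psi,\ \operatorname{dist}(\hat u(x,\psi),U_0)\}.$$

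This function is locally Lipschitz and vanishes along optimal extremals. Choose $u^0\in U$ and smooth cutoff functions $\kappa_1,\kappa_2$ with values in $[0,1]$. The first equals $1$ on $U_1$ and has compact support in $\operatorname{int}U$. The second equals $1$ for $|\psi|\le\bar\psi+3d$ and is supported in a closed cube $B\supset\{|\psi|\le\bar\psi+1\}$.

In (2), replace $\hat u$ by $u^0+\kappa_1(\hat u)(\hat u-u^0)$ and multiply the right-hand side of the adjoint equation by $\kappa_2(\psi)$. The resulting *modified system* is smooth near the compact invariant set $X\times B$. Each of its solutions in this set yields an admissible pair, and it coincides with (2) where $D\le3d$. We enlarge $L$ so that it bounds both the Lipschitz constant and the Jacobian of the modified vector field on $X\times B$. Let $\Phi^t$ be its flow.

Let $Q=(0,1)^n$. For a $C^k$ map $G$ on $Q$, let $|G|_k$ be the supremum of the norms of its partial derivatives of orders $1,\dots,k$. The letter $A$ will denote constants that depend only on $n$ and $k$. By the chain rule,

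$$|G\circ\alpha|_k\le A|G|_k\qquad\text{if }\alpha:Q\to Q\text{ and }|\alpha|_k\le1. \tag{16}$$

We use the following form of the Yomdin–Gromov lemma. It is the parametrization theorem for definable families of Pila and Wilkie (2006, Section 5), applied to graphs of polynomial maps; see also Gromov (1987).

> For every polynomial map $P:\mathbb R^n\to\mathbb R^{2n}$ of degree less than $k$, the set $\{s\in Q:|P(s)|<1\}$ is the union of the images of at most $A$ maps $\alpha:Q\to Q$ of class $C^k$ with $|\alpha|_k\le1$ and $|P\circ\alpha|_k\le1$. These maps can be chosen jointly semialgebraic in their argument and the coefficients of $P$.

Their derivatives are then semialgebraic as well, so the maps and their derivatives can be evaluated in a bounded number of operations. The following statement is the inductive step of Yomdin (1987), arranged for computation.

**Proposition 3.** *Assume H1 through H4. Let $k,\ell$ be positive integers and let $\theta>0$ be sufficiently small. For every $C^k$ map $G:Q\to X\times B$ with $|G|_k\le\theta$, one can construct $C^k$ maps $\alpha:Q\to Q$ whose images cover $Q$, each with a label $\lambda\in\mathbb Z^{2n}$, such that*

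$$|\alpha|_k\le1,\qquad|\Phi^\ell\circ G\circ\alpha|_k\le\theta,\qquad|\Phi^\ell\circ G\circ\alpha-\theta\lambda|\le2\theta\ \text{ on }Q. \tag{17}$$

*At most $Ae^{nL\ell/k}$ of the maps carry any one label. Their total number is bounded independently of $G$. The construction uses only the derivatives of $\Phi^\ell\circ G$ of orders less than $k$, to a fixed accuracy, at a bounded number of points.*

**Proof.** Put $f=\theta^{-1}\Phi^\ell\circ G$. In the chain rule, every term that involves a higher derivative of $\Phi^\ell$ contains at least two derivatives of $G$ as factors. Thus $|f|_k\le e^{L\ell}+O(\theta)\le2e^{L\ell}$.

Cover $Q$ by at most $Ae^{nL\ell/k}$ open subcubes, with affine parametrizations $\iota:Q\to Q$. We take them so small that the derivatives of $f\circ\iota$ of order exactly $k$ are below a small constant depending only on $n$ and $k$. A sufficiently accurate approximation $P$ of the Taylor polynomial of $f\circ\iota$ of degree $k-1$ at the center of $Q$ then satisfies $\|f\circ\iota-P\|_{C^k}\le1$.

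Apply the Yomdin–Gromov lemma to $P-\lambda$ for each $\lambda\in\mathbb Z^{2n}$. Only boundedly many $\lambda$ need be considered, because $|f|_k\le2e^{L\ell}$. By (16), each resulting map $\alpha_0$ satisfies $|f\circ\iota\circ\alpha_0|_k\le A$, and $|f\circ\iota\circ\alpha_0-\lambda|\le2$ on $Q$. Covering $Q$ once more by at most $A$ small subcubes and rescaling reduces the derivative bound to $1$. The resulting compositions satisfy (17). $\square$

## 4. A selection principle

We can now state the main result. The prevalent set $\mathcal G$ is that of Proposition 1. It depends on neither $\rho$ nor $x_0$.

**Proposition 4 (Selection Principle).** *Assume H1 through H3. Let $\phi\in\mathcal G$, and let $\rho>0$ be any discount rate for which H4 holds.*

*(i) For every $\theta>0$ there is a constant $C$ such that*

$$N(x_0,T,\theta)\le\exp\big(C\sqrt T\log T\big) \tag{18}$$

*for all $x_0\in X$ and all integers $T\ge2$.*

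*(ii) For every $\delta>0$ there are a deterministic algorithm and a constant $C$ with the following property. Given $x_0\in X$ and $\varepsilon\in(0,1)$, the algorithm stops after at most $C\varepsilon^{-\delta}$ operations. It returns $V^*(x_0)$ to within $\varepsilon$, a time $t$, and an initial adjoint value $\psi_0$. The control generated by (2) from $(x_0,\psi_0)$ on $[0,t]$, continued in any admissible way, has regret at most $\varepsilon$.*

**Proof of (i).** For bounded $T$ the claim follows from the uniform Lipschitz continuity of trajectories. We may therefore assume that $T$ is large and that no spread family of order $T$ exists. We use the notation (4).

Replace each $T$-candidate from $x_0$ after time $T_1$ by an optimal continuation. The new pair is still a $T$-candidate, and its loss rate vanishes after $T_1$. By Proposition 2(i),

$$\int_0^\infty\Delta\,dt\le e^{\rho T_1}e^{-\rho T}=e^{-\sqrt T\log T}\le r^2. \tag{19}$$

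Among the new pairs, choose $\gamma_0,\gamma_1,\dots$ successively for as long as (5) can be met. The process stops after at most $T$ choices. Hence every new trajectory $x$ stays, throughout $[0,T_1]$, within $2r$ of the union of the chosen curves $\gamma_i([0,T])$.

Put $\tau=\log(1/r)/(2L)$, so that $\tau\ge c\sqrt T$. Cover $[1,T_1]$ by at most $C\sqrt T$ intervals $[t,t+\tau]$ with $1\le t\le T_1$. For each of them there are $i$ and $s\in[0,T]$ with $|x(t)-\gamma_i(s)|\le2r$. By (9) and (19), the curve $x(t+\cdot)$ stays within $C\sqrt r$ of $\gamma_i(s+\cdot)$ on $[0,\tau]$.

For each interval, record $i$ and the value of $s$ rounded to a multiple of $1/T$. There are at most $(2T^3)^{C\sqrt T}$ possible records. Two trajectories with the same record differ on $[1,T_1]$ by at most $C(\sqrt r+1/T)$, which is less than $\theta$ for large $T$.

On $[0,1]$ and $[T_1,T]$, record in addition the position of the original candidate to within $\theta/4$, at times spaced $c\theta$ apart. These intervals have total length $O(\sqrt T\log T)$, so this multiplies the number of records by at most $\exp(C\sqrt T\log T)$. Candidates with the same complete record are at most $\theta$ apart on $[0,T]$. This proves (18).

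**Proof of (ii).** We will fix an integer $k$, then an integer $\ell$, and then a small $\theta$. Constants $C$ may depend on all three, whereas $A$ depends only on $n$ and $k$. Write $z_t(\psi_0)=\Phi^t(x_0,\psi_0)$, and let $W_t(\psi_0)$ be the payoff of this solution over $[0,t]$. Fix $M\ge1+\rho^{-1}\max_{X\times U}|h|$.

*Step 1: The algorithm.* The algorithm keeps a list of *charts*, which are $C^k$ maps $\omega:Q\to B$ that parametrize sets of initial adjoint values. A chart of generation $i$ satisfies

$$|z_{i\ell}\circ\omega|_k\le\theta. \tag{20}$$

Generation $0$ consists of affine maps onto open cubes of side $\theta$ that cover $[-\bar\psi,\bar\psi]^n$. Generation $i\ge1$, with $t=i\ell$, is obtained in three stages.

*Refine.* For each surviving chart $\omega$ of generation $i-1$, apply Proposition 3 to $G=z_{t-\ell}\circ\omega$. Replace $\omega$ by the maps $\omega\circ\alpha$. These satisfy (20) and cover the image of $\omega$. Each inherits the labels of its ancestors and so carries a sequence $(\lambda_1,\dots,\lambda_i)$.

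*Score.* For each new chart compute, as described in Step 4, a point $\psi_\omega\in\omega(Q)$ and a number $s_\omega$ such that

$$\sup_QW_t\circ\omega-e^{-\rho t}\ \le\ s_\omega\ \le\ W_t(\psi_\omega)+e^{-\rho t}. \tag{21}$$

Let $\bar s$ be the largest score.

*Prune.* Discard $\omega$ if $s_\omega<\bar s-2Me^{-\rho t}$. Also compute the maximum of $D$ on $[0,t]$ along the solution from $(x_0,\psi_\omega)$, to within $d$. Discard $\omega$ if the computed value exceeds $2d$.

The algorithm stops at the first generation $i\ge1$ with $4Me^{-\rho t}\le\varepsilon$. It returns $\bar s$, $t$, and $\psi_\omega$ for any surviving chart.

*Step 2: Correctness.* Let $\psi^*$ be the initial adjoint value of an optimal pair. We show by induction that it lies in the image of a surviving chart of every generation. This is true for generation $0$. If it is true for generation $i-1$, then after refinement $\psi^*$ lies in the image of a new chart $\omega^*$.

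Payoffs after time $t$ are at most $(M-1)e^{-\rho t}$ in absolute value. By (21), $s_{\omega^*}\ge V^*(x_0)-Me^{-\rho t}$, and every score is at most $V^*(x_0)+Me^{-\rho t}$. Thus $\omega^*$ passes the first test, and

$$|\bar s-V^*(x_0)|\le Me^{-\rho t}. \tag{22}$$

By (20) for $\omega^*$ and its ancestors, the solutions from $\psi^*$ and $\psi_{\omega^*}$ differ by at most $n\theta$ at the times $0,\ell,\dots,t$. They therefore differ by at most $ne^{L\ell}\theta$ on $[0,t]$. For small $\theta$ this gives $D\le d$ along the second solution, so $\omega^*$ passes the second test too. This completes the induction.

For any surviving chart, the solution from $\psi_\omega$ satisfies $D\le3d$ on $[0,t]$. On this interval it is thus an extremal with control in $U_1$. By (21), (22) and the first test, each of its admissible continuations has

$$\text{regret}\ \le\ 4Me^{-\rho t}. \tag{23}$$

The assertions about the output follow from (22) and (23).

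*Step 3: The number of survivors.* Let $C_1\ge1$ be a constant for which (10) holds. Choose an integer $t_0$ so large that $\eta=4Me^{-\rho t_0}$ satisfies $\eta<\min\{1,\eta_0\}$ and $C_1\sqrt\eta\le\theta/2$. The generations with $t<t_0+2$ contain a bounded number of charts. For the others put $T=t-t_0$.

By (23), the pair attached to each survivor is a $T$-candidate with $\int_0^T\Delta\,dt\le\eta$. Apply part (i) with resolution $\theta/(4C_1)$, and group these pairs around a maximal separated subfamily. This divides the survivors into at most $\exp(C\sqrt t\log t)$ classes. Within a class the states differ by at most $\theta/(2C_1)$ on $[0,T]$. By (10), the adjoint values differ by at most $\theta$ on $[1,T]$.

Only boundedly many of the times $\ell,2\ell,\dots,t$ exceed $T$. After splitting each class into boundedly many parts, the points $z_{q\ell}(\psi_\omega)$ within a class therefore differ by at most $\theta$ for every $q=1,\dots,i$.

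The point $\psi_\omega$ lies in the image of every ancestor of $\omega$, so (17) gives $|z_{q\ell}(\psi_\omega)-\theta\lambda_q|\le2\theta$. A class thus allows at most $7^{2n}$ values of each $\lambda_q$. By Proposition 3, at most $C(Ae^{nL\ell/k})^i$ charts carry a given sequence of labels. After enlarging $A$, the number of survivors in generation $i$ is at most

$$C\exp\big(C\sqrt t\log t\big)\,A^i\,e^{nLt/k}. \tag{24}$$

Each survivor has boundedly many children, so a bound of the same form holds before pruning.

*Step 4: The cost of a chart.* By (16), a chart of generation $i$ satisfies $|\omega|_k\le A^i$. The payoff earned during a period of length $\ell$ is a fixed smooth function of $(x,\psi)$ at the start of that period, multiplied by a discount factor. If $\omega$ has generation $i-1$, then (16) and (20) therefore give

$$|W_{t}\circ\omega\circ\alpha|_k\le A\big(|W_{t-\ell}\circ\omega|_k+C\big).$$

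By induction, and after enlarging $A$, every chart of generation $i$ satisfies $|W_t\circ\omega|_k\le CA^i$.

To score such a chart, cover $Q$ by at most $C(A^ie^{\rho t})^{n/k}$ open subcubes. They can be chosen so that on each of them a numerically computed Taylor polynomial of degree $k-1$ approximates $W_t\circ\omega$ to within $e^{-\rho t}/2$. In each subcube select a point where the polynomial is within $e^{-\rho t}/2$ of its supremum. This selection can be made by a fixed semialgebraic function of the coefficients, the cube and the tolerance. Let $s_\omega$ be the largest polynomial value found, and let $\psi_\omega$ be the image under $\omega$ of the corresponding point. Then (21) holds.

It remains to account for computing the derivatives used in refining and scoring. A chart is stored as a composition of $i+1$ semialgebraic maps from fixed families. Its derivatives at a point therefore cost $O(i)$ operations.

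The derivatives of $z_t$ and $W_t$ are obtained by integrating the modified system, its payoff, and their variational equations over each period, and composing the results. For fixed $k$, all derivatives involved and all factors by which errors are amplified are at most $e^{Ct}$. It is thus enough to integrate each period to an accuracy $e^{-C_2t}$, for a suitable constant $C_2$. A one-step method of order $p$ achieves this in $O(e^{C_2t/p})$ steps. The data are smooth, so we may choose $p$ large enough that each required set of derivatives costs at most $Ce^{\rho\delta t/4}$ operations. The same bound covers the test involving $D$.

*Step 5: Choice of parameters.* Combining Step 4 with (24), and enlarging $A$ once more, generation $i$ costs at most

$$C\exp\left\{C\sqrt t\log t+t\left(\frac{n(L+\rho)}k+\frac{\log A}\ell+\frac{\rho\delta}4\right)\right\}$$

operations. Choose $k$ so that $n(L+\rho)/k\le\rho\delta/4$. This fixes $A$. Then choose $\ell$ so that $(\log A)/\ell\le\rho\delta/4$. Finally choose $\theta$ as small as Proposition 3 and Step 2 require.

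The cost of generation $i$ is now at most $Ce^{\rho\delta i\ell}$. At the last generation $e^{\rho t}\le C/\varepsilon$, so summing over generations gives the bound $C\varepsilon^{-\delta}$. $\square$

**Remark 2.** Step 2 does not use the assumption $\phi\in\mathcal G$. For every problem satisfying H1 through H4, the algorithm stops and its output is correct, so there is no need to verify that a given profit function is typical. The algorithm does need $\bar\psi$, $U_0$ and bounds on finitely many derivatives of the data.

**Remark 3.** A candidate need not be a nondegenerate local maximum, and the optimal solution need not be unique. Proposition 4 thus includes indifference (Skiba) points, with constants that are uniform in the initial state.

## 5. Examples

Our first example extends the advertising model of Vidale and Wolfe (1957), treated for one product by Weber (2006), to $n$ products. Let

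$$\dot x_i=(1-x_i)u_i-\beta_ix_i,\qquad h(x,u)=\phi(x)-\frac12\sum_iu_i^2,$$

with $\beta_i>0$, $U=[0,\bar u]^n$ and $X=\prod_i[0,\bar u/(\beta_i+\bar u)]$. The revenue $\phi$ may have increasing returns and interactions between products. We assume only that $0<\partial\phi/\partial x_i<\beta_i\bar u$ on $X$, which is an open condition.

H1 through H3 are immediate. The dynamics are contracting, so the payoff can be differentiated directly with respect to the control. An optimal control therefore satisfies $u_i=\min\{\bar u,(1-x_i)\psi_i\}$, where

$$\psi_i(t)=\int_t^\infty\exp\Big(-\int_t^s(\rho+\beta_i+u_i)\Big)\frac{\partial\phi}{\partial x_i}(x(s))\,ds.$$

This quantity is bounded away from $0$ and from $\bar u$, and $1-x_i\ge\beta_i/(\beta_i+\bar u)$. Hence H4 holds. Proposition 4 applies to almost every such revenue function, at every discount rate and every initial state.

Our second example shows that both the exceptional set and the comparison of payoffs are needed. Let

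$$\dot x=g(x)+u,\qquad h(x,u)=\phi(x)-\tfrac12\|u\|^2,$$

where $x\in\mathbb R^3$, $\|\cdot\|$ is the Euclidean norm, and $U$ is its unit ball. Let $X$ be a large ball on whose boundary $g$ points strongly inward. Suppose that the flow $\varphi_t$ of $g$ contains a suspended Smale horseshoe $\Lambda\subset\operatorname{int}X$. Take $\rho$ smaller than the minimal expansion rate on $\Lambda$, and such that $3\rho/2$ is smaller than the topological entropy on $\Lambda$. For $\phi=0$ the only optimal control is $u=0$, so H1 through H4 hold.

The estimate (18) fails for $\phi=0$. There are $\theta>0$ and $b>3\rho/2$ such that, for infinitely many $T$, the set $\Lambda$ contains $e^{bT}$ points whose orbits are pairwise more than $\theta$ apart on $[0,T]$. Some cube of side $ce^{-\rho T/2}$ contains exponentially many of them. Let $x_0$ be one of these points and $y$ any other. Follow $(1-t)\varphi_t(x_0)+t\varphi_t(y)$ on $[0,1]$, and $\varphi_t(y)$ afterwards. This requires a control of size $O(|y-x_0|)$ that vanishes after time $1$, so for small $c$ it gives a $T$-candidate. Hence $\sup_{x_0}N(x_0,T,\theta)$ grows exponentially along these $T$.

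An arbitrarily small typical $\phi$ removes this abundance of candidates, but it does not remove the abundance of bounded extremals. For $\phi=0$, the linearization of (2) along $\Lambda\times\{0\}$ is

$$\dot y=g_xy+\pi,\qquad\dot\pi=\rho\pi-g_x'\pi.$$

The second equation has one contracting and two expanding directions. Thus $\Lambda\times\{0\}$ is a hyperbolic set whose weak stable manifolds have dimension three. The identity

$$\frac d{dt}\big(e^{-\rho t}\langle\pi,y\rangle\big)=e^{-\rho t}\|\pi\|^2$$

shows that a solution which is bounded on $\mathbb R_+$ and has $y(0)=0$ must vanish. The local weak stable manifolds are therefore graphs over balls of a uniform radius in the state space.

By the persistence of hyperbolic sets and their stable manifolds (Fisher and Hasselblatt, 2019), this remains true for all $C^2$-small $\phi$. Fix $x_0\in\Lambda$. For each point of the persisting horseshoe near $(x_0,0)$, there is then an extremal from $x_0$ that shadows its orbit forever and has a small adjoint variable. Exponentially many of these extremals can be told apart on $[0,T]$. By Remark 1 and Proposition 4, for almost every small $\phi$ only subexponentially many of them are $T$-candidates.

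## 6. Discussion

Bounds on the adjoint variable confine the search for an optimal solution to a compact set, but they may leave many extremals. Under H1 through H4, and for almost every smooth state-dependent term in the profit, a comparison of accumulated payoffs completes the selection efficiently. The number of distinguishable candidates grows subexponentially with the horizon. Forward simulation then finds a globally $\varepsilon$-optimal control at a cost below any prescribed power of $1/\varepsilon$, even when the Hamiltonian system is chaotic and the discount rate is small.

The result is asymptotic. Its constants depend on the problem, the dimension and $\delta$, and may be very large. We count operations on real numbers and make no claim about bit complexity. Binding control constraints are excluded, because the charts rely on a smooth Hamiltonian flow, although Proposition 1 needs only H1. The second example shows that the exceptional set cannot be dropped from the count (18); it does not give a lower bound for all algorithms. We do not know whether the cost for almost every smooth autonomous problem can be reduced to a power of $\log(1/\varepsilon)$.
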